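# Large Covariance Matrix Estimation With Network Information: Signed Weights and a Semidefinite Index

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much a known network helps in estimating an $N\times N$ covariance matrix in operator norm from $T$ Gaussian observations. The variances are bounded, but the eigenvalues need not be. Ge, Li, Linton, and Liu (2021) obtain the rate $c_1\sqrt{\log N/T}+c_0(\log N/T)^{(1-q)/2}$, where $c_1$ is the largest degree and $c_0$ bounds the $\ell_q$ mass of the unlinked entries in a row. We construct an estimator that attains this rate whenever $T\gtrsim\log N$ and is polynomially better for many networks.

When $c_0=0$, we show for every network that the minimax risk lies between constant multiples of $\tau/\sqrt T$ and $\tau\sqrt{\log N/T}$, provided $T\gtrsim\tau^2\log(2c_1)\log N$. Here $\tau\in[\sqrt{c_1},c_1]$ is given by a semidefinite program related to the Lovász number. Under the same sample size condition, $c_1$ can be replaced by $\sqrt{c_1}$ for all $c_0$ and $q$ on typical networks with independent links, link probabilities at most $1/2$ and largest expected degree at least $\log N$. For general networks with $c_0>0$, our upper and lower bounds need not match.

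## 1 Introduction and Literature Review

Portfolio choice and risk management require covariance matrices whose dimension is comparable to the sample size, or larger. Given independent observations $X_1,\dots,X_T\in\mathbb R^N$ with covariance $\Sigma=[\sigma_{ij}]$, the sample covariance

$$[\hat\sigma_{ij}]=\frac1T\sum_{t=1}^T(X_t-\bar X)(X_t-\bar X)^\intercal$$

is then inaccurate, and one has to exploit structure.

When $\Sigma$ is sparse and the positions of its large entries are unknown, the usual remedy is thresholding (Bickel and Levina, 2008; Rothman, Levina, and Zhu, 2009). Cai and Zhou (2012) prove that it is rate optimal. When the variables are ordered, tapering does better (Cai, Zhang, and Zhou, 2010).

Ge, Li, Linton, and Liu (2021) suppose that an auxiliary network $L$ marks the large entries. Their Network Guided Estimator retains $\hat\sigma_{ij}$ on the links and thresholds elsewhere. Assume that the variances are bounded, each row has at most $c_1$ links, and the unlinked entries of each row satisfy $\sum|\sigma_{ij}|^q\le c_0$. Their Theorem 1 bounds the operator norm error by

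$$O_p\left(c_1\sqrt{\frac{\log N}{T}}+c_0\Big(\frac{\log N}{T}\Big)^{\frac{1-q}2}\right).\tag{1}$$

A later version (Ge, Li, Linton, Liu, and Su, 2024) adds a network guided banding estimator.

For $c_0=0$, the closest results concern the masked estimator $L\circ[\hat\sigma_{ij}]$, where $\circ$ is the entrywise product. Sharpening Levina and Vershynin (2012), Chen, Gittens, and Tropp (2012, Theorem 1.1) bound its error by a multiple of

$$\sqrt{\frac{c_1\|\Sigma\|\log N}{T}}+\frac{c_1\log N\log(NT)}{T}.\tag{2}$$

This already improves (1) if $\|\Sigma\|$ is bounded. The class behind (1) has no such bound: linked variables may be strongly correlated, and $\|\Sigma\|$ may be as large as $c_1$.

In this paper we work with that class, where networks of equal degree can differ greatly in difficulty. Sampling errors at unlinked pairs are correlated with those at linked pairs, so negative weights on the unlinked pairs can cancel the largest components of the error. Optimizing the weights leads to an index $\tau(L)$. For Gaussian data, a known network and $T\gtrsim\tau^2\log(2c_1)\log N$, we prove the following.

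1. For every network and $c_0=0$, the minimax risk is $\tau/\sqrt T$ up to a factor of order $\sqrt{\log N}$. The index never exceeds $c_1$, or the worst case of $\sqrt{c_1\|\Sigma\|}$ in (2).
2. For typical networks with independent links of probability at most $1/2$ and largest expected degree at least $\log N$, the factor $c_1$ in (1) improves to $\sqrt{c_1}$. This holds for all $c_0$ and $q$, with no condition on $\|\Sigma\|$.
3. A new estimator is needed. On Paley networks with $c_0=0$, ours has risk $O(\sqrt{c_1\log N/T})$. The Network Guided Estimator at any fixed threshold, and the masked estimator, have worst-case risk at least of order $c_1^{3/4}/\sqrt T$.

Several ingredients come from earlier work. In fixed dimension, known zeros are used to gain efficiency by Anderson (1973) and Chaudhuri, Drton, and Richardson (2007). Minimizing an eigenvalue over the entries that a graph leaves free is the idea of Lovász (1979). We use the truncated matrix mean of Minsker (2018) and the adaptation method of Lepski (1991). Our repeated tightening of an upper bound on $\Sigma$ resembles the recursive preconditioning of Kamath, Li, Singhal, and Ullman (2019). The lower bound applies Assouad's method row by row, as in Cai, Zhang, and Zhou (2010), with hypotheses that we obtain from the dual of the program for $\tau$.

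## 2 Estimator and Convergence Rate

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry and $\|\cdot\|_{\rm row}$ for the largest Euclidean norm of a row. The letters $c,C$ denote positive universal constants.

A network is a symmetric $0$–$1$ matrix $L$ with unit diagonal, and $c_1$ is its largest row sum. After scaling the variance bound to one, the class of Ge et al. (2021) is

$$\mathcal U(q,c_0,L)=\Big\{\Sigma\succeq0:\ \sigma_{ii}\le1,\ \sum_{j:L_{ij}=0}|\sigma_{ij}|^q\le c_0\ \text{ for all }i\Big\},$$

where $0\le q<1$ and $0^0=0$. Let $\mathcal U_0(L)$ be this class with $c_0=0$. Put

$$\lambda=\sqrt{\log N/T},\qquad s=c_0\lambda^{-q},$$

so that the rate (1) is $(c_1+s)\lambda$. The risk of an estimator is $\mathcal R(\hat\Sigma,\Sigma)=(E\|\hat\Sigma-\Sigma\|^2)^{1/2}$, and $\mathcal R^*$ is the minimax risk over $\mathcal U(q,c_0,L)$.

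### 2.1 The index

Let $\mathcal W$ be the set of real $N\times N$ matrices $W$ with $W_{ij}=1$ whenever $L_{ij}=1$. These matrices need not be symmetric or nonnegative. Define

$$\tau(L)^2=\min\big\{\lambda_{\max}(WW^\intercal+R):\ W\in\mathcal W,\ R=R^\intercal,\ L\circ R=0\big\}.\tag{3}$$

By taking a Schur complement, this is a semidefinite program. For $A\succeq0$ put

$$v(W,A)=\|(WW^\intercal)\circ A\|^{1/2}.$$

Let $\vartheta=\max_{\Sigma\in\mathcal U_0(L)}\|\Sigma\|$, which is the Lovász number of the complement of the network.

**Proposition 1.** *We have $\tau=\min_{W\in\mathcal W}\max_{\Sigma\in\mathcal U_0(L)}v(W,\Sigma)$. Moreover $\tau\le\|W\|$ for every $W\in\mathcal W$, and*

$$\max\{\sqrt{c_1},\vartheta\}\le\tau\le\sqrt{c_1\vartheta}\le c_1.$$

### 2.2 The estimator

If $Y\sim N(0,\Sigma)$ with $\Sigma\in\mathcal U_0(L)$, then $W\circ YY^\intercal$ is unbiased for $\Sigma$ for every $W\in\mathcal W$. Its error $Z$ satisfies $\|EZZ^\intercal\|\le2v(W,\Sigma)^2$. Matrix concentration also requires a bound on $EZ^\intercal Z$, so we symmetrize with a suitably chosen map.

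Write $Z^{\rm s}=(Z+Z^\intercal)/2$, $Z^{\rm a}=(Z-Z^\intercal)/2$ and $\ell_N=2+2\log\log N$. Let $\mathcal F$ be the set of linear maps

$$\Phi(Z)=Z^{\rm s}+\Big(\sum_kF_kZ^{\rm a}G_k\Big)^{\rm s},\qquad\sum_kF_kF_k^\intercal\preceq\ell_NI,\quad\sum_kG_k^\intercal G_k\preceq\ell_NI.$$

Each $\Phi\in\mathcal F$ has symmetric values and fixes symmetric matrices. By Cauchy–Schwarz,

$$\|\Phi(Z)\|\le\|Z\|+\ell_N\|Z^{\rm a}\|.\tag{4}$$

Nonzero entries off the network create a bias. At sparsity level $z\ge0$ we measure it by

$$b_z(W)=z+\ell(W)\min\big\{z\|W-L\|_{\max},\ \sqrt z\,\|W-L\|_{\rm row}\big\},$$

where $\ell(W)=1$ if $W$ is symmetric and $\ell(W)=1+\ell_N$ otherwise.

Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. Both $\psi$ and the positive part $(\cdot)_+$ act on symmetric matrices through their eigenvalues. The *Signed Network Estimator* $\hat\Sigma$ is built in three steps, with ties broken by a fixed measurable rule.

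**Step 1 (pilot).** Form $Y_t=(X_{2t}-X_{2t-1})/\sqrt2$ and put $K=\lceil\log_2(2c_1)\rceil$. Take disjoint blocks $0,\dots,K+1$ of these vectors, of sizes

$$n_0=n_{K+1}=\lfloor T/6\rfloor,\qquad n_1=\dots=n_K=\lfloor T/(6K)\rfloor.$$

Let $S$ be the average of $Y_tY_t^\intercal$ over block $0$. Let $\tilde\Sigma$ equal $S$ on the network, and $S$ soft thresholded at $a\lambda$ elsewhere. The universal constant $a\ge1$ is fixed in (9). Thus $\tilde\Sigma$ is a Network Guided Estimator.

**Step 2 (refinement).** For each $z\in\{2^j/N:0\le j\le\lceil2\log_2N\rceil\}$, start from $\hat\Sigma_0=\tilde\Sigma$ and $r_0=2a\lambda(c_1+z)$. For $k=1,\dots,K+1$ do the following.

1. Put $A=(\hat\Sigma_{k-1}+r_{k-1}I)_++I$.
2. Choose $W\in\mathcal W$ to minimize $\|A\|_{\max}^{1/2}v(W,A)+b_z(W)$. Call the minimum $\kappa_k$.
3. Choose $\Phi\in\mathcal F$ to minimize $\|E\,\Phi(W\circ(\xi\xi^\intercal-A))^2\|$, where the expectation is over $\xi\sim N(0,A)$. Put $\Pi(H)=\Phi(W\circ H)$.
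4. With $\delta_k=\sqrt{20\log N/n_k}$ and $\theta=\delta_k/(3\kappa_k)$, set

$$\hat\Sigma_k=\tilde\Sigma-\Pi(\tilde\Sigma)+\frac1{n_k\theta}\sum_{t\in\text{block }k}\psi\big(\theta\,\Pi(Y_tY_t^\intercal)\big),\qquad r_k=(3\delta_k+2a\lambda)\kappa_k.$$

**Step 3 (selection).** Let $\mathcal C_z$ be the set of $\Gamma\succeq0$ with $\|\Gamma-\hat\Sigma_k\|\le r_k$ for $k=0$ and $k=K+1$, in the run at level $z$. Take the smallest $z$ for which $\bigcap_{z'\ge z}\mathcal C_{z'}$ is nonempty, and let $\hat\Sigma$ be a point of this intersection. If there is no such $z$, put $\hat\Sigma=\tilde\Sigma_+$.

The estimator is positive semidefinite and does not use $q$ or $c_0$. The choice of $W$ splits into four convex programs, according to symmetry and to the two terms of the minimum in $b_z$. These and the other optimization steps are semidefinite programs of size polynomial in $N$.

### 2.3 Convergence rates

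**Assumption 1.**

1. The $X_t$ are independent $N(\mu,\Sigma)$ vectors, $N\ge3$, and $T\ge C\log N$ for a sufficiently large $C$.
2. The network $L$ is known.

**Remark.** Ge et al. (2021) use an estimate $\hat L$ with $\max_{ij}|\hat L_{ij}-L_{ij}|=o_p(1)$. For $0$–$1$ matrices this means $P(\hat L=L)\to1$. Our upper bounds therefore hold as $O_p$ statements under their assumption, with $\hat L$ used in the estimator.

**Theorem 1.** *Under Assumption 1, every $\Sigma\in\mathcal U(q,c_0,L)$ satisfies*

$$\mathcal R(\hat\Sigma,\Sigma)\le C(c_1+s)\lambda.$$

*Moreover, for every $W\in\mathcal W$ such that $T\ge C\,v(W,\Sigma+I)^2\log(2c_1)\log N$,*

$$\mathcal R(\hat\Sigma,\Sigma)\le C\big\{v(W,\Sigma+I)+b_s(W)\big\}\lambda.\tag{5}$$

The first bound is the rate (1). The second leads to our main result.

**Theorem 2.** *Under Assumption 1, for every network $L$ and all $q$ and $c_0$,*

$$\mathcal R^*\ge c\min\{1,\tau/\sqrt T\}.\tag{6}$$

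*If $T\ge C(1+s)\tau^2\log(2c_1)\log N$, then*

$$\sup_{\Sigma\in\mathcal U(q,c_0,L)}\mathcal R(\hat\Sigma,\Sigma)\le C\big\{\tau(1+\ell_N\sqrt s)+s\big\}\lambda.\tag{7}$$

*In particular, if $c_0=0$ and $T\ge C\tau^2\log(2c_1)\log N$, then*

$$c\,\frac{\tau(L)}{\sqrt T}\le\mathcal R^*\le C\,\tau(L)\sqrt{\frac{\log N}T}.$$

The bounds (6) and (7) also agree up to logarithms whenever $s$ is bounded. When nearly optimal weights can be taken symmetric and bounded, $c_0$ can be arbitrary.

**Corollary 1.** *Let Assumption 1 hold. Suppose some symmetric $W\in\mathcal W$ has $\|W\|_{\max}\le M_0$ and $\|W\|\le M_0\tau$, and that $T\ge CM_0^2\tau^2\log(2c_1)\log N$. Then for all $q$ and $c_0$,*

$$\sup_{\Sigma\in\mathcal U(q,c_0,L)}\mathcal R(\hat\Sigma,\Sigma)\le CM_0\left\{\tau\sqrt{\frac{\log N}T}+c_0\Big(\frac{\log N}T\Big)^{\frac{1-q}2}\right\}.\tag{8}$$

**Remark.**

1. The second term of (8) is needed. Fix $\beta>1$ and $M'>0$, and suppose that $N\ge T^\beta$, $s\ge4$ and $c_0\le M'T^{(1-q)/2}(\log N)^{-(3-q)/2}$. Cai and Zhou (2012, Theorem 2 and its proof) give a risk lower bound $c's\lambda$, with $c'=c'(\beta,M',q)>0$, over Gaussian models with unit variances and $\sum_{j\ne i}|\sigma_{ij}|^q\le c_0$. These models lie in $\mathcal U(q,c_0,L)$ for every $L$. In this range and for bounded $M_0$, (8) is therefore optimal except possibly for the factor $\sqrt{\log N}$ in its first term.
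2. For $c_0=0$, both ends of Theorem 2 are attained. The complete network has $\tau=N$, and the sample covariance has risk $O(N/\sqrt T)$, as the Frobenius norm shows. The network $L=I$ has $\tau=1$, and the lower bound of Cai, Zhang, and Zhou (2010) for diagonal matrices is of order $\sqrt{\log N/T}$.

## 3 Examples

If $L$ is a disjoint union of cliques, then $\vartheta=c_1$ and so $\tau=c_1$. The linear dependence on the degree in (1) is then correct. Randomly formed networks lie at the opposite extreme.

**Proposition 2.** *Let the $L_{ij}$, $i<j$, be independent Bernoulli variables with means $p_{ij}=p_{ji}\le1/2$, and suppose $\max_i\sum_{j\ne i}p_{ij}\ge\log N$. With probability tending to one as $N\to\infty$, we have $\tau\le C\sqrt{c_1}$ and the weight condition of Corollary 1 holds with a universal $M_0$. For any such $L$, Assumption 1 and $T\ge Cc_1\log(2c_1)\log N$ imply*

$$\sup_{\Sigma\in\mathcal U(q,c_0,L)}\mathcal R(\hat\Sigma,\Sigma)\le C\left\{\sqrt{\frac{c_1\log N}T}+c_0\Big(\frac{\log N}T\Big)^{\frac{1-q}2}\right\}.$$

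The $p_{ij}$ are otherwise arbitrary, so block models with densely linked industries are covered. The supremum is taken after the network is drawn.

The next example shows that no sharper analysis of the existing estimator could give Theorem 2. For a prime $m\equiv1\pmod4$, the Paley network links two residues modulo $m$ when their difference is a square.

**Proposition 3.** *Let Assumption 1 hold, and let $L$ consist of disjoint copies of the Paley network, so that $c_1=(m+1)/2$. Then $\tau\le C\sqrt{c_1}$ and the weight condition of Corollary 1 holds with a universal $M_0$.*

*Let $\check\Sigma$ equal $\hat\sigma_{ij}$ on the network and $f_{ij}(\hat\sigma_{ij})$ elsewhere, for fixed measurable functions with $0\le xf_{ij}(x)$ and $|f_{ij}(x)|\le|x|$. Then*

$$\sup_{\Sigma\in\mathcal U_0(L)}\mathcal R(\check\Sigma,\Sigma)\ge c\,c_1^{3/4}/\sqrt T.$$

This covers every generalized thresholding rule at every fixed level. It also covers every mask with entries in $[0,1]$ that equals one on the network.

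Finally, the term $\tau\sqrt s$ in (7) cannot be dropped for general networks. Divide $N=k^2$ variables into $k$ groups of size $k$, and link all pairs from different groups. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence $\vartheta\le k$ and $\tau\le N^{3/4}$.

Now take $q=0$ and $c_0=s=k-1$. The class is then that of the complete network, so for $T\ge N^2$ the bound (6) gives

$$\mathcal R^*\ge cN/\sqrt T\ge c\,\tau\sqrt{(1+s)/T}.$$

Since $\tau+s\le2N^{3/4}$, the additive rate $(\tau+s)\lambda$ is unattainable here.

## 4 Global Minimum Variance Portfolio

Suppose $\Sigma\succeq\alpha I$ for a fixed $\alpha>0$. Let $w=\Sigma^{-1}\mathbf 1/(\mathbf 1^\intercal\Sigma^{-1}\mathbf 1)$, and define $\hat w$ from $\hat\Sigma$ in the same way. Put $G=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ and $x=\Sigma^{-1/2}\mathbf 1$.

If $\delta=\|\hat\Sigma-\Sigma\|/\alpha<1$, the eigenvalues of $G$ lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. The Kantorovich inequality gives

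$$\frac{\hat w^\intercal\Sigma\hat w}{w^\intercal\Sigma w}=\frac{\|Gx\|^2\|x\|^2}{(x^\intercal Gx)^2}\le\frac1{1-\delta^2}.$$

In the setting of Proposition 2, the relative excess variance is therefore

$$O_p\big(c_1\log N/T+c_0^2(\log N/T)^{1-q}\big)$$

whenever this quantity tends to zero. The rate (1) would give $c_1^2$ in place of $c_1$.

## 5 Conclusion

For Gaussian data with bounded variances and zero covariances off a known network, the index $\tau(L)$ determines the minimax risk up to $\sqrt{\log N}$, once $T\gtrsim\tau^2\log(2c_1)\log N$. Retaining the linked entries and shrinking the others can miss this rate by a factor $c_1^{1/4}$, up to logarithms.

With nonzero entries off the network, our bounds match up to logarithms when $s$ is bounded, and for the networks of Corollary 1 in the range of Cai and Zhou (2012). We have not determined the minimax rate for an arbitrary network when $s$ grows. The estimator also solves large semidefinite programs, and we have not studied its numerical performance.

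## Appendix

### A.1 Auxiliary results

We use the following result of Minsker (2018, Theorem 3.1 and Remark 2). Let $V_1,\dots,V_n$ be i.i.d. symmetric $N\times N$ matrices with $\|EV_1^2\|\le\sigma^2$. For $x>0$ and $\theta=\sigma^{-1}\sqrt{x/n}$,

$$P\Big(\Big\|\frac1{n\theta}\sum_t\psi(\theta V_t)-EV_1\Big\|\ge\sigma\sqrt{x/n}\Big)\le2Ne^{-x/2}.\tag{M}$$

Below, $D_u$ is the diagonal matrix with diagonal $u$.

**Lemma 1.** *Let $A\succeq0$, and let $W$ and $U$ be real $N\times N$ matrices.*

*(a) The function $v(W,\cdot)$ is increasing in the semidefinite order, $v(W,I)=\|W\|_{\rm row}$, and*

$$v(W,A)^2\le\min\{\|W\|^2\|A\|_{\max},\ \|W\|_{\rm row}^2\|A\|\}.$$

*(b) If $\xi\sim N(0,A)$ and $Z=W\circ(\xi\xi^\intercal-A)$, then*

$$\|W\circ A\|^2\le\|A\|_{\max}v(W,A)^2,\qquad\|EZZ^\intercal\|\le2\|A\|_{\max}v(W,A)^2.$$

*(c) If $H$ is symmetric, $\|H\|_{\max}\le1$ and its absolute row sums are at most $z$, then $\|H\|\le z$ and*

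$$\|U\circ H\|\le\min\{z\|U\|_{\max},\ \sqrt z\,\|U\|_{\rm row}\}.$$

*Proof.* Part (a) follows from the Schur product theorem, using $WW^\intercal\preceq\|W\|^2I$ and $A\preceq\|A\|I$.

For (b), let $w_j$ and $A_j$ be the columns of $W$ and $A$. We have

$$\sum_jD_{w_j}AD_{w_j}=(WW^\intercal)\circ A,\qquad A_jA_j^\intercal\preceq A_{jj}A.$$

The first claim follows because $(W\circ A)(W\circ A)^\intercal=\sum_jD_{w_j}A_jA_j^\intercal D_{w_j}$. The Gaussian fourth moment formula gives

$$EZZ^\intercal=\sum_jD_{w_j}(A_{jj}A+A_jA_j^\intercal)D_{w_j},$$

which yields the second.

In (c), the bounds $z$ and $z\|U\|_{\max}$ follow from the absolute row and column sums. For unit vectors $x,y$, Cauchy–Schwarz gives

$$|x^\intercal(U\circ H)y|^2\le\sum_{ij}x_i^2U_{ij}^2\cdot\sum_{ij}H_{ij}^2y_j^2\le z\|U\|_{\rm row}^2.\qquad\square$$

The next proof combines weighted least squares with a smooth form of the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

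**Lemma 2.** *The set $\mathcal F$ is convex and compact. For every square integrable random $N\times N$ matrix $Z$,*

$$\min_{\Phi\in\mathcal F}\|E\Phi(Z)^2\|\le2\|EZZ^\intercal\|.$$

*Proof.* Let the vector $f_k$ list the entries of $F_k$ and $G_k$. The map $\Phi$ is an affine function of the positive semidefinite matrix $\sum_kf_kf_k^\intercal$. The two constraints are linear matrix inequalities in this matrix, and they bound its trace. Hence $\mathcal F$ is convex and compact, and integrals may replace the sums in its definition.

The function $\operatorname{tr}(\rho\,E\Phi(Z)^2)=E\|\rho^{1/2}\Phi(Z)\|_F^2$ is convex in $\Phi$ and linear in $\rho$. By the minimax theorem, it suffices to find, for each $\rho\succeq0$ of trace one, some $\Phi\in\mathcal F$ for which it is at most $2\|EZZ^\intercal\|$.

Put $\bar\rho=\rho+I/N$ and $\Lambda=\log\bar\rho$, so that $\|\Lambda\|\le\log N$. Let $\Phi$ be the orthogonal projection onto symmetric matrices for the inner product $\operatorname{tr}(\bar\rho Z_1Z_2^\intercal)$. Then

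$$\operatorname{tr}(\rho\,E\Phi(Z)^2)\le\operatorname{tr}(\bar\rho\,E\Phi(Z)^2)\le\operatorname{tr}(\bar\rho\,EZZ^\intercal)\le2\|EZZ^\intercal\|.$$

It remains to show that $\Phi\in\mathcal F$. In an orthonormal eigenbasis of $\Lambda$, with eigenvalues $x_i$,

$$\Phi(Z)_{ij}=\frac{e^{x_i}Z_{ij}+e^{x_j}Z_{ji}}{e^{x_i}+e^{x_j}}=Z^{\rm s}_{ij}+\tanh\Big(\frac{x_i-x_j}2\Big)Z^{\rm a}_{ij}.$$

The classical identity $\tanh(x/2)=2\int_0^\infty\sin(tx)/\sinh(\pi t)\,dt$ gives

$$\Phi(Z)=Z^{\rm s}+\Big(\int_0^\infty\frac4{\sinh\pi t}\sin(t\Lambda)\,Z^{\rm a}\cos(t\Lambda)\,dt\Big)^{\rm s}.$$

Let $m(t)=\min\{1,t\log N\}$ and $w(t)=4m(t)/\sinh\pi t$. Take

$$F_t=\sqrt{w(t)}\,\sin(t\Lambda)/m(t),\qquad G_t=\sqrt{w(t)}\,\cos(t\Lambda).$$

Both have norm at most $\sqrt{w(t)}$. Splitting the integral at $1/\log N$ and $1$ gives

$$\int_0^\infty w(t)\,dt\le\frac4\pi(1+\log\log N)+\frac12\le\ell_N.\qquad\square$$

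### A.2 Proofs

**Proof of Proposition 1.** Let $\mathcal D$ be the set of positive semidefinite matrices of trace one that vanish off the network. Write $\lambda_{\max}(G)$ as the maximum of $\operatorname{tr}(GP)$ over $P\succeq0$ of trace one. The minimax theorem gives

$$\inf_R\lambda_{\max}(WW^\intercal+R)=\max_{P\in\mathcal D}\operatorname{tr}(W^\intercal PW).$$

Next, $u^\intercal\{(WW^\intercal)\circ\Sigma\}u=\operatorname{tr}(W^\intercal D_u\Sigma D_uW)$. For unit $u$ and $\Sigma\in\mathcal U_0(L)$, the matrix $D_u\Sigma D_u$ is an element of $\mathcal D$ times a scalar in $[0,1]$. Every element of $\mathcal D$ has this form. The last maximum therefore equals $\max_{\Sigma\in\mathcal U_0(L)}v(W,\Sigma)^2$.

The minimum in (3) is attained. Indeed, a bound on the objective bounds $W$ through the diagonal entries, and then bounds $R$ because $\operatorname{tr}R=0$.

Lemma 1(a) gives $\tau\le\|W\|$ and, on taking $W=L$, $\tau^2\le c_1\vartheta$. Row sums give $\vartheta\le c_1$. Taking $\Sigma=I$ gives $\tau\ge\sqrt{c_1}$. Finally, $W\circ\Sigma=\Sigma$ on $\mathcal U_0(L)$, so Lemma 1(b) gives $\tau\ge\vartheta$. $\square$

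**Proof of Theorem 1.** Assumption 1 ensures that $\lambda\le1$, that $n_0,n_{K+1}\ge T/12$, and that $n_k\ge T/(12K)$ for all $k$. Since $\min\{1,x\}\le x^q$,

$$\sum_{j:L_{ij}=0}|\sigma_{ij}|\le\sum_{j:L_{ij}=0}\min\{1,|\sigma_{ij}|/\lambda\}\le\min\{s,N\}.$$

Let $z^*$ be the smallest grid point that is at least $\min\{s,N\}$. Then $z^*\le2s+1/N$.

*The pilot.* Bernstein's inequality for subexponential variables gives $P(\|S-\Sigma\|_{\max}>x\lambda)\le2N^{2-cx}$ for $x\ge1$. We can therefore fix $a\ge1$ such that

$$P(\|S-\Sigma\|_{\max}>a\lambda)\le N^{-6},\qquad E\|S-\Sigma\|_{\max}^4\le C\lambda^4.\tag{9}$$

Work on the event $\|S-\Sigma\|_{\max}\le a\lambda$, and let $H$ be the part of $\Sigma-\tilde\Sigma$ off the network. Soft thresholding returns the point of $[S_{ij}-a\lambda,S_{ij}+a\lambda]$ nearest zero, so

$$|H_{ij}|\le\min\{|\sigma_{ij}|,2a\lambda\}.$$

For every $z\ge z^*$, both $H/(2a\lambda)$ and $\Sigma-L\circ\Sigma$ thus satisfy the hypotheses of Lemma 1(c). In particular, $\|\hat\Sigma_0-\Sigma\|\le r_0$.

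*Validity of the radii.* Fix $z\ge z^*$ and condition on blocks $0,\dots,k-1$. Suppose that $\|\hat\Sigma_{k-1}-\Sigma\|\le r_{k-1}$. Then

$$\Sigma+I\preceq A\preceq(1+2r_{k-1})(\Sigma+I).\tag{10}$$

Write $\xi=Y+Y'$ with independent $Y\sim N(0,\Sigma)$ and $Y'\sim N(0,A-\Sigma)$. We have $E(\xi\xi^\intercal-A\mid Y)=YY^\intercal-\Sigma$. Conditional Jensen, Lemma 2 and Lemma 1(b) give

$$\|E\,\Pi(YY^\intercal-\Sigma)^2\|\le\|E\,\Pi(\xi\xi^\intercal-A)^2\|\le4\|A\|_{\max}v(W,A)^2\le4\kappa_k^2.$$

The antisymmetric part of $W\circ\Sigma$ equals that of $(W-L)\circ(\Sigma-L\circ\Sigma)$, and it vanishes if $W$ is symmetric. By (4), (10) and Lemma 1,

$$\|\Pi(\Sigma)\|\le v(W,\Sigma)+b_z(W)\le\kappa_k.$$

Hence $\|E\,\Pi(YY^\intercal)^2\|\le5\kappa_k^2$. Apply (M) with $\sigma=3\kappa_k$ and $x=20\log N$. Except with conditional probability at most $2N^{-9}$,

$$\|\hat\Sigma_k-\tilde\Sigma-\Pi(\Sigma-\tilde\Sigma)\|\le3\delta_k\kappa_k.$$

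The map $\Pi$ fixes symmetric matrices supported on the network, so

$$\tilde\Sigma+\Pi(\Sigma-\tilde\Sigma)-\Sigma=\Phi((W-L)\circ H)-H.$$

By (4) and Lemma 1(c), this has norm at most $2a\lambda b_z(W)\le2a\lambda\kappa_k$. Thus $\|\hat\Sigma_k-\Sigma\|\le r_k$.

There are at most $(2\log_2N+2)(\log_2N+3)\le N^3$ pairs $(z,k)$ with $k\ge1$. Consequently, on an event $\mathcal E$ of probability at least $1-3N^{-6}\ge1-N^{-5}$, all radii with $z\ge z^*$ are valid. On $\mathcal E$ we have $\Sigma\in\bigcap_{z\ge z^*}\mathcal C_z$, so $\hat\Sigma\in\mathcal C_{z^*}$ and

$$\|\hat\Sigma-\Sigma\|\le2\min\{r_0,r_{K+1}\}.\tag{11}$$

Here and in the next part, the radii are those of the run at $z^*$.

*Size of the radii.* By definition, $r_0\le C(c_1+s)\lambda$. Now fix $W$ as in the theorem, and put

$$v=v(W,\Sigma+I)\ge1,\qquad\bar\kappa=\sqrt2\,v+b_{z^*}(W),\qquad\eta_k=3\delta_k+2a\lambda.$$

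This $W$ is a candidate in every round. On $\mathcal E$, (10) therefore gives

$$r_k\le\eta_k(\bar\kappa+3v\,r_{k-1}).$$

The numbers $\eta_1,\dots,\eta_K$ share a value $\eta\le C\sqrt K\lambda$. The sample size condition ensures that $3\eta v\le1/2$. Also, $2^{-K}r_0\le a\lambda(1+z^*)\le\eta\bar\kappa$. It follows that

$$r_K\le2^{-K}r_0+2\eta\bar\kappa\le3\eta\bar\kappa,\qquad r_{K+1}\le\eta_{K+1}(1+9\eta v)\bar\kappa\le C\lambda\bar\kappa.$$

The function $z\mapsto b_z(W)$ is increasing and concave, and vanishes at zero. It is therefore subadditive. Since $\|W-L\|_{\rm row}\le\|W\|_{\rm row}\le v$,

$$b_{z^*}(W)\le2b_s(W)+b_{1/N}(W)\le2b_s(W)+Cv.$$

With (11), this proves both error bounds on $\mathcal E$.

*The exceptional event.* The largest grid point is at most $2N$. By Step 3, every outcome satisfies

$$\|\hat\Sigma-\Sigma\|\le6aN\lambda+2\|\tilde\Sigma-\Sigma\|\le CN(\lambda+\|S-\Sigma\|_{\max}).$$

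By (9) and Cauchy–Schwarz, $\mathcal E^c$ contributes at most $CN^2\lambda^2N^{-5/2}\le C\lambda^2$ to the mean squared error. Both bounds absorb this term. $\square$

**Proof of Theorem 2.** *Upper bound.* Let $W$ attain the minimum in Proposition 1. Since $\|\Sigma-L\circ\Sigma\|\le s$,

$$0\preceq\Sigma+I\preceq L\circ\Sigma+(1+s)I\in(2+s)\,\mathcal U_0(L).$$

Thus $v(W,\Sigma+I)^2\le(2+s)\tau^2$. Also $\|W-L\|_{\rm row}\le v(W,I)\le\tau$, so $b_s(W)\le s+(1+\ell_N)\sqrt s\,\tau$. Now (5) gives (7).

*Lower bound.* It suffices to consider $\mu=0$ and the subclass $\mathcal U_0(L)$. We first construct a base point and directions of perturbation.

By the proof of Proposition 1 and the minimax theorem, some $P\in\mathcal D$ satisfies $\operatorname{tr}(W^\intercal PW)\ge\tau^2$ for all $W\in\mathcal W$. Put

$$u_i=(P_{ii}+1/N)^{1/2},\qquad\Sigma_0=\tfrac14(D_u^{-1}PD_u^{-1}+I).$$

Then $\|u\|^2=2$ and $\Sigma_0\succeq I/4$. The matrix $\Sigma_0$ is supported on the network and has diagonal entries at most $1/2$.

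For each $j$, let $x_j$ minimize $x^\intercal\Sigma_0x$ among vectors that agree with $u$ on $\{i:L_{ij}=1\}$. Call the minimum $m_j^2$, with $m_j>0$. The matrix $D_u^{-1}[x_1,\dots,x_N]$ lies in $\mathcal W$, so $\sum_jm_j^2\ge\tau^2/4$.

Put $h_j=\Sigma_0x_j/m_j$ and $B=[h_1,\dots,h_N]$. The first order conditions show that $B$ is supported on the network. Consequently,

$$h_j^\intercal\Sigma_0^{-1}h_j=1,\qquad u^\intercal h_j=x_j^\intercal h_j=m_j,\qquad\|B\|\ge\frac{\|B^\intercal u\|}{\|u\|}\ge\frac\tau{\sqrt8}.\tag{12}$$

The first identity and Cauchy–Schwarz also give $|B_{jj}|\le1$.

Suppose first that $\|B\|\ge2$. Let $B_0$ be $B$ with its diagonal removed, and choose a unit vector $y$ with $\|B_0^\intercal y\|\ge\|B\|/2$. For $J\subseteq\{1,\dots,N\}$, let $y^J$ be $y$ with its coordinates in $J$ set to zero. If $J$ is uniformly random, Jensen's inequality conditional on $j\in J$ gives

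$$E\sum_{j\in J}(h_j^\intercal y^J)^2\ge\frac18\|B_0^\intercal y\|^2\ge\frac{\|B\|^2}{32}.$$

Fix a set $J$ that achieves this bound. The vector $\alpha=(h_j^\intercal y^J)_{j\in J}$ then has $\|\alpha\|\ge\|B\|/6$.

For $g\in\{-1,1\}^J$ define

$$\Sigma_g=\Sigma_0+\epsilon\sum_{j\in J}g_j(h_je_j^\intercal+e_jh_j^\intercal),\qquad\epsilon=\tfrac1{16}\min\{T^{-1/2},\|B\|^{-1}\}.$$

We have $\|\Sigma_g-\Sigma_0\|\le2\epsilon\|B\|\le1/8$. Hence $\Sigma_g\succeq\Sigma_0/2$ and $\Sigma_g\in\mathcal U_0(L)$.

Let $g$ and $g'$ differ in one coordinate, and put $\Delta=\Sigma_g-\Sigma_{g'}$. By (12) and $\Sigma_0\succeq I/4$,

$$\|\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}\|_F\le8\epsilon.$$

The two Kullback–Leibler divergences between the corresponding sample laws sum to

$$\frac T2\operatorname{tr}(\Sigma_g^{-1}\Delta\Sigma_{g'}^{-1}\Delta)\le2T(8\epsilon)^2\le\frac12.$$

By Pinsker's inequality, the total variation distance between these laws is at most $1/2$.

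Since $y^J$ vanishes on $J$, we have $e_j^\intercal(\Sigma_g-\Sigma_0)y^J=\epsilon g_j\alpha_j$ for $j\in J$. For any estimator $\check\Sigma$, put $\check\theta_j=e_j^\intercal(\check\Sigma-\Sigma_0)y^J$. Cauchy–Schwarz gives

$$\|\check\Sigma-\Sigma_g\|\ge\frac1{\|\alpha\|}\sum_{j\in J}|\alpha_j|\,|\check\theta_j-\epsilon g_j\alpha_j|.$$

Pair each $g$ with the vector obtained by reversing $g_j$. The total variation bound shows that the average over $g$ of $E_g|\check\theta_j-\epsilon g_j\alpha_j|$ is at least $\epsilon|\alpha_j|/2$. Therefore

$$\max_gE_g\|\check\Sigma-\Sigma_g\|\ge\frac{\epsilon\|\alpha\|}2\ge\frac1{192}\min\Big\{1,\frac{\|B\|}{\sqrt T}\Big\}.$$

With (12), this proves (6) when $\|B\|\ge2$.

If $\|B\|<2$, then $\tau<6$. Use the two matrices $I/2\pm\epsilon e_1e_1^\intercal$ with $\epsilon=1/(16\sqrt T)$. The same divergence formula bounds the total variation distance by $1/2$. The risk is then at least $\epsilon/2\ge c\tau/\sqrt T$. $\square$

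**Proof of Corollary 1.** Lemma 1(a) gives $v(W,\Sigma+I)\le\sqrt2M_0\tau$. Since $W$ is symmetric, $b_s(W)\le(1+M_0)s$. Apply (5), noting that $M_0\ge1$. $\square$

**Proof of Proposition 2.** Let $d=\max_i\sum_{j\ne i}p_{ij}$. Define the symmetric matrix $W\in\mathcal W$ by

$$W_{ii}=1,\qquad W_{ij}=\frac{L_{ij}-p_{ij}}{1-p_{ij}}\quad(i\ne j).$$

Its entries above the diagonal are independent, centered and bounded by one in absolute value. Their variances are at most $2p_{ij}$.

Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) prove the following. If a symmetric $N\times N$ matrix has independent centered entries bounded by one, and the variances in each row sum to at most $\sigma^2$, then its norm exceeds $C\sigma+t$ with probability at most $Ne^{-ct^2}$.

Applying this to $W-I$ and using $d\ge\log N$ gives $\|W\|\le C\sqrt d$ with probability at least $1-1/N$. Chernoff's bound for a row attaining $d$ gives $c_1\ge d/2$ with probability at least $1-N^{-1/8}$. On both events, Proposition 1 yields

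$$\tau\le\|W\|\le C\sqrt{c_1}\le C\tau.$$

Corollary 1 now applies. $\square$

**Proof of Proposition 3.** We may work within one copy, taking $W$ and $\Sigma$ block diagonal. Let $Q_{ij}$ be the quadratic character of $i-j$ modulo $m$. We use the standard identities $Q\mathbf 1=0$ and $Q^2=mI-\mathbf 1\mathbf 1^\intercal$.

The symmetric matrix $W=I+Q$ lies in $\mathcal W$, has entries $\pm1$, and satisfies $\|W\|\le1+\sqrt m$. With Proposition 1, this proves the first claim.

The adjacency matrix $G=(\mathbf 1\mathbf 1^\intercal-I+Q)/2$ has eigenvalues $(m-1)/2$ and $(-1\pm\sqrt m)/2$. Two distinct nonadjacent vertices have $(m-1)/4$ common neighbours. Take

$$\Sigma=I+\gamma G,\qquad\gamma=\frac2{1+\sqrt m}.$$

Then $\Sigma\in\mathcal U_0(L)$ and $\|\Sigma\|=\sqrt m$.

The sample covariance has the law of $T^{-1}\sum_{t=1}^{T-1}Y_tY_t^\intercal$, with independent $Y_t\sim N(0,\Sigma)$. Fix $j$ and put

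$$O=\{k:L_{kj}=0\},\qquad\chi=\sum_{k\in O}\hat\sigma_{kj},\qquad\zeta_j=\sum_i(\check\Sigma-\Sigma)_{ij},\qquad\omega=\frac{T-1}{T^2}.$$

We have $E\chi=0$, and $\operatorname{Cov}(\hat\sigma_{ij},\hat\sigma_{kj})=\omega\sigma_{ik}$ for $k\in O$. Since $|O|=(m-1)/2$,

$$E\chi^2\le\frac{\omega\sqrt m\,(m-1)}2,\qquad\sum_{i\notin O}E[(\hat\sigma_{ij}-\sigma_{ij})\chi]=\frac{\omega\gamma(m-1)^2}8.$$

Given $(Y_{tj})_t$, the vector $(\hat\sigma_{kj})_{k\in O}$ is centered Gaussian with covariance proportional to $\Sigma_{OO}$. For $i\in O$, Gaussian regression therefore gives

$$E[f_{ij}(\hat\sigma_{ij})\chi]=\Big(\sum_{k\in O}\sigma_{ik}\Big)E[f_{ij}(\hat\sigma_{ij})\hat\sigma_{ij}]\ge0.$$

Thus $E\zeta_j\chi\ge\omega\gamma(m-1)^2/8$. By Cauchy–Schwarz,

$$E\zeta_j^2\ge\frac{\omega\gamma^2(m-1)^3}{32\sqrt m}\ge\frac{c\,m^{3/2}}T.$$

The result follows from $\|\check\Sigma-\Sigma\|^2\ge m^{-1}\sum_j\zeta_j^2$. $\square$
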